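\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\NN}{\mathcal{NN}_{\mathbf{N},L}}
\newcommand{\Rad}{\mathfrak{R}}
\newtheorem{thm}{Theorem}

\begin{document}

\title{The Boundaries of Stability for Accurate Regularised Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Accurate unstable networks are known to coexist with accurate stable networks of the same architecture. We show that weight regularisation can force the unstable outcome. For every depth, and for rectifier and sigmoidal activations, we construct tasks in dimension $n$ that have a solution stable at a constant radius. Yet \emph{every} network that fits $r$ training points with controlled weights generalises well and is overturned, on nearly all data, by nearly all perturbations of size $\mathrm{poly}(n)/\sqrt r$. This holds up to sample sizes exponential in $n$, at width $r$ for any depth and already at width $n$ for one hidden layer. For wide ReLU networks we prove that both the exponent $1/2$ and the saturation at an exponentially small radius are sharp.
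\end{abstract}

\section*{Notation}

We write $(x,x')$ for the inner product in $\Real^n$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|_F$ for the Frobenius norm; $\mathbb{B}_n(\alpha)$ is the Euclidean ball of radius $\alpha$ about the origin; $e_n$ is the last standard basis vector; $v_+=\max\{v,0\}$ is the ReLU function; $1[\cdot]$ is an indicator. Labels are $\pm1$, and $\sign(v)$ equals $1$ for $v\ge0$ and $-1$ otherwise. The letter $C$ denotes positive constants that may change between occurrences. They depend only on the activation $\sigma$, the depth $L$ and the radius $\rho$ introduced below.

\section{Introduction}

A classifier can be accurate on unseen data and still change its decisions under very small perturbations of the input \cite{szegedy}. Results on when this is unavoidable are surveyed in \cite{survey}.

Building on \cite{bhv}, Bastounis et al.\ \cite[Theorem 1]{source} constructed distributions for which one architecture contains two error-free networks. The first is stable. The second is destabilised by typical perturbations on almost half of the data. That theorem exhibits \emph{one} bad minimiser of a loss which sees only thresholded outputs, so a training algorithm remains free to return the good one. It also leaves smooth sigmoidal activations open.

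The closest results in which instability is forced are those of Vardi, Yehudai and Shamir \cite{vardi} and Frei et al.\ \cite{frei}; see also \cite{averaging}. They treat ReLU networks with one hidden layer, trained on $k=O(n)$ nearly orthogonal points or clusters. Every stationary point of the maximum-margin problem is then vulnerable at a radius of order $\sqrt{n/k}$, although a radius of order $\sqrt n$ is attainable. The loss of stability established there is thus a factor $O(\sqrt n)$. Other work shows that stable classifiers may have to be much larger than accurate ones \cite{nakkiran,expressive,sellke}, or hard to learn \cite{bpr}. In our setting the architecture is large enough, and computation is unrestricted.

Our main result, Theorem~\ref{thm:main}, replaces the one bad network of \cite{source} by all networks that fit the data with controlled weights, and half of the data by nearly all of it. It covers sigmoids and any depth, and the loss of stability can be a factor $e^{\Omega(n)}$. Theorem~\ref{thm:margin} treats logistic and maximum-margin training, and Theorem~\ref{thm:sharp} gives a matching guarantee of stability.

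Several ingredients have precedents. Revealing the label through a feature of tiny amplitude, next to a stable feature that is hard to use, is a device from \cite{bpr,nakkiran}. Lemma~\ref{lem:half} is in the spirit of the bounds for threshold functions with large weights in \cite{ghr,sherstov}. The passage between networks and Fourier expansions follows \cite{barron,klusowski}, and the path-norm estimates follow \cite{neyshabur,limawu}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:concl} lists what remains open. Proofs are collected in the Appendix.

\section{Preliminaries, assumptions, and problem settings}\label{sec:prelim}

For $L\ge2$ and $\mathbf N=(N_L=1,N_{L-1},\dots,N_1,N_0=n)$, the class $\NN$ consists of the networks
\[
\phi=G^L\sigma G^{L-1}\cdots\sigma G^1,\qquad G^lx=W^lx+b^l,\quad W^l\in\Real^{N_l\times N_{l-1}}.
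\]
The associated classifier is $f=\sign\,\phi$. The widths $N_2,\dots,N_{L-1}\geq1$ are arbitrary throughout.

Unless stated otherwise, $\sigma$ is $1$-Lipschitz and $\sigma'$ has bounded variation. We also assume that an affine change of values turns $\sigma(v)$ or $\sigma(v+1)-\sigma(v)$ into a function $S$ with
\begin{equation}\label{eq:step}
|S(v)-1[v>0]|\le C/|v|,\qquad v\ne0.
\end{equation}
Up to a constant factor, this includes the logistic function, $\tanh$, $\arctan$, ReLU, leaky ReLU, softplus, ELU, GELU and SiLU.

We measure weights in two ways. The \emph{weight decay} penalty is $P(\phi)=\sum_l\|W^l\|_F^2$. The \emph{path norm} is $\Lambda(\phi)=\Lambda^L_1$, where $\Lambda^1_j$ is the Euclidean norm of row $j$ of $W^1$ and $\Lambda^l_j=\sum_i|W^l_{ji}|\Lambda^{l-1}_i$. Neither involves the biases. The map $\phi$ is $\Lambda(\phi)$-Lipschitz, and the Cauchy--Schwarz and AM--GM inequalities give
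\begin{equation}\label{eq:path}
\Lambda(\phi)\le\prod_l\|W^l\|_F\le (P(\phi)/L)^{L/2}.
\end{equation}

Data are drawn independently from a distribution $\D$ on $[-1,1]^n\times\{-1,1\}$. They form a training multi-set $\T$ of size $r$ and a validation multi-set $\V$ of size $s\ge0$, and $M=r+s$. A distribution or sample is \emph{$\delta$-separated} if inputs with different labels satisfy $\|x-x'\|_\infty\ge\delta$.

A penalty on the weights is meaningful only if the loss depends on the scale of the output. We therefore evaluate losses before thresholding. We write $\Loss(\T,\phi)$ for the average of $(\phi(x)-y)^2$ over $\T$, and $\Loss(\D,\phi)$ for its expectation under $\D$.

Finally, fix $\rho\in(0,1/2)$, put $c=(1/2-\rho)^2/128$, and define
\begin{equation}\label{eq:K}
A=\begin{cases}e^{cn},&L=2,\\ \min\{N_1,e^{cn}\},&L\ge3,\end{cases}
\qquad K=\min\{r,A\}.
\end{equation}

\section{Main results}\label{sec:main}

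Below, $C_0\geq2$ is a sufficiently large constant depending only on $\sigma$, $L$ and $\rho$.

\begin{thm}[Forced, typical and undetectable instability]\label{thm:main}
Let $L\ge2$, $N_1\ge n\ge10$, $q\in(0,1/4]$, and
\begin{equation}\label{eq:alpha}
\frac{C_0\,n^{5/2}}{q^6\sqrt K}\le\alpha\le\frac{q^2}{\sqrt n},\qquad B=\frac{q^2\sqrt K}{n^2}.
\end{equation}
Call a network $\phi$ of depth $L$, with any widths, \emph{admissible} if
\[
\Lambda(\phi)\le B\quad\text{and}\quad\Loss(\T,\phi)\le q^4.
\]
Let $\zeta$ be uniformly distributed in $\mathbb B_n(\alpha)$, independently of the data. There are uncountably many $2\rho$-separated distributions $\D$, with equiprobable labels and class-conditional densities, for which the following hold.
\begin{itemize}
\item[(i)] Almost surely, $\NN$ contains admissible networks. With probability at least $1-Ce^{-n}$ over $\T$ and $\V$, \emph{every} admissible network generalises and is unstable. Specifically, for a new point $(x,y)\sim\D$, the event
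\begin{equation}\label{eq:flip}
f(x)=y\quad\text{and}\quad f(x+\zeta)=-y
\end{equation}
has probability at least $1-Cq^2$.

The destabilising perturbations are \emph{typical}: for at least $(1-Cq)M$ points of $\T\cup\V$, the probability of \eqref{eq:flip} over $\zeta$ is at least $1-q$.

They are also \emph{universal}: with probability at least $1-q$, a single $\zeta$ satisfies \eqref{eq:flip} for at least $(1-Cq)M$ points of $\T\cup\V$ at once.

\item[(ii)] For every $\tau\in(0,1)$ there is $\tilde\phi\in\NN$ such that
\[
|\tilde\phi(x+\xi)-y|\le\tau
\]
for all $(x,y)$ in the support of $\D$ and all $\|\xi\|_\infty\le\rho$. Thus $\sign\,\tilde\phi$ is error-free and stable at radius $\rho$. For ReLU one may take $\tau=0$.

\item[(iii)] There is a second distribution $\hat\D$ for which (ii) holds with $-\tilde\phi$ in place of $\tilde\phi$, and yet every network $\phi$ of depth $L$ satisfies
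\[
|\Loss(\D,\phi)-\Loss(\hat\D,\phi)|\le\frac{Cn^2\,(1+|\phi(0)|+\Lambda(\phi))^2}{\sqrt A}.
\]
Under $(\D+\hat\D)/2$, no classifier of any kind is both correct and stable at Euclidean radius $4\alpha$ with probability above $1/2$.
\end{itemize}
\end{thm}

Regularised training produces admissible networks. Put $B_0=C_0\sqrt n/(2q^4\alpha)$, so that $1\le B_0\le B/2$ by \eqref{eq:alpha}.

\begin{corollary}\label{cor:reg}
For the distributions of Theorem~\ref{thm:main}, almost surely every minimiser over $\NN$ of any of the following objectives is admissible:
\begin{itemize}
\item[a)] $\Loss(\T,\phi)+\lambda\Lambda(\phi)$, where $q^4/B\le\lambda\le q^4/(2B_0)$;
\item[b)] $\Loss(\T,\phi)+\lambda P(\phi)$, where $q^4B^{-2/L}\le\lambda\le q^4/(2B_0^2)$;
\item[c)] for ReLU, $\Loss(\T,\phi)+\lambda P(\phi)$, where $0<\lambda\le q^4/(LB_0^{2/L})$.
\end{itemize}
In a) and b), so is every network within $q^4/4$ of the infimum.
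\end{corollary}

The range in b) is non-empty once $B\ge(2B_0^2)^{L/2}$.

\subsection{Interpretation of results}

Fix a small $q$ and take the smallest $\alpha$ allowed by \eqref{eq:alpha}. If $L=2$ or $N_1\ge r$, then $\alpha=O(n^{5/2}/\sqrt r)$ for all $r\le e^{cn}$ above a polynomial threshold, and $\alpha=e^{-\Omega(n)}$ for larger $r$. The network in statement (ii) keeps its radius $\rho$ throughout. In the worst case, then, more data permit a more severe instability.

Statement (i) makes no assumption about how the network was found. It applies to adversarial training and data augmentation whenever their output fits the original data and has path norm at most $B$. For ReLU, Corollary~\ref{cor:reg} shows that arbitrarily weak weight decay is enough.

Statement (iii) describes three tasks. Two have opposite stable solutions, and their mixture has no stable solution. For $L=2$, their exact risks agree up to $e^{-\Omega(n)}$ on all networks with $|\phi(0)|+\Lambda(\phi)\le e^{cn/8}$. Unless measured to exponential precision, these risks reveal neither the stable solution nor whether one exists. This complements statement (iii) in \cite{source}, which concerns one fixed network under changed distributions and is not implied by ours.

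\subsection{Discussion}

\subsubsection{Classification losses}

The phenomenon is not confined to the square loss. Call $\phi\in\NN$ a \emph{maximum-margin network} if it minimises $P$ subject to $y\phi(x)\ge1$ on $\T$.

\begin{thm}\label{thm:margin}
Let $\sigma$ be ReLU, $L\ge2$, $N_1\ge n\ge10$, $q\in(0,1/4]$ and $C_0n^2/(q\sqrt K)\le\alpha\le1$. There are uncountably many distributions satisfying statement (ii) of Theorem~\ref{thm:main} for which the following holds with probability at least $1-Ce^{-n}$. Let $\phi$ be any maximum-margin network, or any minimiser over $\NN$ of
\[
\frac1r\sum_{(x,y)\in\T}\log\big(1+e^{-y\phi(x)}\big)+\lambda P(\phi),\qquad 0<\lambda\le\frac{(\alpha/6)^{2/L}}{150L}.
\]
Then $f(x)=y$ and $f(x-2\alpha ye_n)=-y$ on at least $(1-q)r$ training points, and with probability at least $1-q$ on a new point.
\end{thm}

In contrast to \cite{vardi,frei}, the depth is arbitrary and the radius can be exponentially small. On the other hand, those papers cover all stationary points, whereas Theorem~\ref{thm:margin} concerns global minimisers.

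\subsubsection{Sharpness}

The perturbations in \cite{source} are arbitrarily small. Regularisation cannot force that, and the rates above are the correct ones.

\begin{thm}\label{thm:sharp}
Let $\sigma$ be ReLU, $L,n\ge2$ and $N_1>r$. Let $\T$ be any $\delta$-separated sample with $\delta\in(0,1]$. Let $\phi$ be a maximum-margin network, or a minimiser over $\NN$ of $\Loss(\T,\phi)+\lambda P(\phi)$ with $\lambda>0$. Then
\[
\Lambda(\phi)\le\Lambda_*:=Cn^{7/2}\delta^{-2}\min\{\sqrt r,(3/\delta)^{n/2}\}.
\]
In particular, $f(x+\xi)=y$ whenever $y\phi(x)\ge1/2$ and $\|\xi\|<1/(2\Lambda_*)$.
\end{thm}

Consider ReLU networks of any fixed depth with $N_1>r$, on data with constant separation. Theorems~\ref{thm:main}--\ref{thm:sharp} determine the worst-case stability radius of the regularised solution. It is $r^{-1/2}$, up to factors polynomial in $n$, for $r\le e^{cn}$, and it is $e^{-\Theta(n)}$ for larger $r$.

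\subsubsection{Unregularised risk and general activations}

If only the existence of an unstable minimiser is required, as in statements (i) and (ii) of \cite[Theorem 1]{source}, very little is needed of $\sigma$ and nothing of the sample size.

\begin{proposition}\label{prop:any}
Let $\sigma$ be any continuous non-affine function that is strictly monotone on some interval. Let $L\ge2$, $N_1\ge3$, and let $\D$ be any distribution with $x_1=y$ almost surely. Then $\NN$ contains networks with arbitrarily close weights and biases whose classifiers $f,\tilde f$ are error-free and satisfy the following on the support of $\D$. If $y=1$ and $0<|\xi_1|\le1$, then $f(x+\xi)=-1$. If $\|\xi\|_\infty<1$, then $\tilde f(x+\xi)=y$.
\end{proposition}

This elementary statement covers both the activations of \cite{source} and sigmoids. It lowers the width from $2n$ to $3$, and it raises the probabilities $1-2^{-n}$ and $1-m2^{-n}$ obtained there to $1$.

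\section{Conclusion}\label{sec:concl}

On well-separated tasks with a stable solution, accuracy and control of the weights can together imply instability on almost all data. For wide ReLU networks we have identified the scale at which this happens.

The results are asymptotic, and we have not optimised $c$ or the powers of $n$ and $q$. For $L\ge3$, our bound stops improving when $r$ exceeds $N_1$. We do not know whether deep networks whose hidden layers all have width of order $n$ admit an exponential gap. The extension of Theorem~\ref{thm:margin} to stationary points is also open.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Auxiliary results}

We write $x=(u,t)$ and $\zeta=(\zeta',\zeta_n)$, where $u,\zeta'\in\Real^{n-1}$.

\subsubsection{Adding layers}
Since $\sigma'$ has bounded variation, $\sigma$ has a second-order Taylor expansion at almost every point. Choose such a point $s_1$ with $\sigma'(s_1)\ne0$. For $\theta>0$, the one-neuron map
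\begin{equation}\label{eq:pass}
J_\theta(v)=\frac{\sigma(s_1+\theta v)-\sigma(s_1)}{\theta\sigma'(s_1)}\quad\text{satisfies}\quad|J_\theta(v)-v|\le C\theta v^2.
\end{equation}
Composing with $L-2$ copies of $J_\theta$ places a one-hidden-layer network of width at most $N_1$ in $\NN$, with all unused weights zero. This multiplies the path norm by a constant independent of $\theta$.

For ReLU we use $(v+b)_+-b$ with $b$ large instead. This is exact on bounded sets and preserves $\Lambda$. By positive homogeneity, we can then balance the incoming and outgoing weights of each first-layer neuron and equalise the norms of the layers. The resulting network satisfies
\begin{equation}\label{eq:balanced}
P=L\Lambda^{2/L}.
\end{equation}

\subsubsection{Uniform estimates}
For $D>0$, let $\Hc_D$ be the set of depth-$L$ networks, of any widths, with $\Lambda(\phi)\le D$ and $|\phi(0)|\le3\sqrt nD$. Then $\Hc_D=D\Hc_1$, and its members are bounded by $4\sqrt nD$ on the cube. Let $\Hc^0_D$ consist of the members that do not depend on $t$. Shifts can be absorbed into biases, so for $\phi\in\Hc_D$, $\|\zeta\|\le1$ and fixed $|t|\le2$,
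\begin{equation}\label{eq:shift}
\pm\phi(\cdot+\zeta)\in\Hc_{2D},\qquad \pm\phi(\cdot+\zeta',t)\in\Hc^0_{2D}.
\end{equation}

For a class $\mathcal F$ of functions on the cube, put
\[
\Rad_k(\mathcal F)=\sup_{x^1,\dots,x^k}\E\sup_{\psi\in\mathcal F}\Big|\frac1k\sum_{i=1}^k\epsilon_i\psi(x^i)\Big|,
\]
where the $\epsilon_i$ are independent uniform signs. We use the following standard facts \cite{bm}.
\begin{itemize}
\item[(R1)] Taking closed absolutely convex hulls, or multiplying by labels, does not change $\Rad_k$. Composition with an $a$-Lipschitz map vanishing at $0$ multiplies it by at most $2a$.
\item[(R2)] The supremum over $\mathcal F$ of the absolute difference between the true mean and the mean on $k$ independent samples has expectation at most $2\Rad_k(\mathcal F)$. If the functions take values in an interval of length $b$, this supremum exceeds its expectation by more than $b\sqrt{n/k}$ with probability at most $e^{-n}$.
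\end{itemize}
We also use the following consequence of \cite[Theorem 1]{sst}.
\begin{itemize}
\item[(R3)] Suppose the square loss is bounded by $b$ on $\mathcal F$, and $\mathcal S$ consists of $k\ge2$ independent samples from a distribution $\D'$. With probability at least $1-e^{-n}$, all $\phi\in\mathcal F$ satisfy
\[
\Loss(\D',\phi)\le C\big(\Loss(\mathcal S,\phi)+\Rad_k(\mathcal F)^2\log^3k+bn/k\big).
\]
\end{itemize}

\begin{lemma}\label{lem:rad}
$\Rad_k(\Hc_D)\le CD\sqrt{n/k}$.
\end{lemma}

\begin{proof}
Let $\mathcal G_0=\{(w,\cdot):\|w\|\le1\}$. Let $\mathcal G_l$ be the absolutely convex hull of the functions $h\circ\psi$, where $\psi\in\mathcal G_{l-1}$ and $h(v)=(\sigma(av+b)-\sigma(b))/a$ with $a>0$, $b\in\Real$. By induction, the pre-activation of neuron $j$ in layer $l$, less its value at $0$, lies in $\Lambda^l_j\mathcal G_{l-1}$. Hence $\phi-\phi(0)\in\Lambda(\phi)\mathcal G_{L-1}$.

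Members of $\mathcal G_l$ are $1$-Lipschitz and vanish at $0$, so they are bounded by $\sqrt n$ on the cube. On $[-\sqrt n,\sqrt n]$ we have
\[
h(v)=\int\big((v-\tau)_+-(-\tau)_+\big)\,d\nu(\tau),
\]
where $\nu$ is a signed measure on that interval of total variation at most $1+\mathrm{Var}(\sigma')$. By (R1), $\Rad_k(\mathcal G_l)\le C(\Rad_k(\mathcal G_{l-1})+\sqrt{n/k})$. Finally, $\Rad_k(\mathcal G_0)\le\sqrt{n/k}$, and the constant $\phi(0)$ contributes at most $3D\sqrt{n/k}$.\qed
\end{proof}

\subsubsection{Two nearly indistinguishable level sets}
The next lemma is what removes the dependence on the width when $L=2$.

\begin{lemma}\label{lem:half}
For every $m\ge2$ there is $w\in\mathbb Z^m$ such that the sets $Z_\pm=\{z\in\{-1,1\}^m:(w,z)=\pm2\}$ are non-empty and the following holds. For all functions $g_j:\{-1,1\}\to[-1,1]$, the averages of $\prod_jg_j(z_j)$ over $Z_+$ and over $Z_-$ differ by at most $\gamma=68me^{-m/64}$.
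\end{lemma}

\begin{proof}
Put $\varpi(w)=2^{-m}|Z_+|=2^{-m}|Z_-|$ and $h(v)=\max\{|\cos v|,|\sin v|\}$. We have
\[
1[(w,z)=2]-1[(w,z)=-2]=\frac1{2\pi}\int_0^{2\pi}e^{i\tau(w,z)}(e^{-2i\tau}-e^{2i\tau})\,d\tau.
\]
By convexity, $|ae^{iv}+be^{-iv}|/2\le h(v)$ for $a,b\in[-1,1]$. Multiply the identity by $\prod_jg_j(z_j)$ and average over all $z$. When $\varpi(w)>0$, this bounds the difference in the lemma by $I(w)/\varpi(w)$, where
\[
I(w)=\frac1{2\pi}\int_0^{2\pi}2|\sin2\tau|\prod_{j=1}^mh(\tau w_j)\,d\tau.
\]

Let the $w_j$ be independent and uniform on $\{-Q,\dots,Q\}$, with $Q=\lceil3(32/31)^{m/2}\rceil$. Start from $h(v)^2=(1+|\cos2v|)/2$ and apply $|a|\le(1+a^2)/2$ twice. This gives $h(v)\le(15+\cos4v)/16$. If $|\sin2\tau|\ge1/Q$, then
\[
\E\cos(4\tau w_j)=\frac{\sin((2Q+1)2\tau)}{(2Q+1)\sin2\tau}\le\frac12,
\qquad\text{so}\qquad\E h(\tau w_j)\le\frac{31}{32}.
\]
The remaining $\tau$ have normalised measure at most $1/Q$. Therefore
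\[
\E I(w)\le2Q^{-2}+2(31/32)^m\le34Q^{-2}.
\]

By symmetry, $\E\varpi(w)=\Pr(w_1+\dots+w_m=2)$. The sum of the first $m-1$ terms is symmetric and unimodal on $2(m-1)Q+1$ integers. It therefore lies in $[-(Q-2),Q-2]$ with probability at least $(2Q-3)/(2mQ)\ge1/(2m)$. In that event, $w_m$ completes the sum to $2$ with probability $1/(2Q+1)$. Hence $\E\varpi(w)\ge1/(6mQ)$.

Comparing the two expectations, some $w$ has $\varpi(w)>0$ and $I(w)/\varpi(w)\le204m/Q\le\gamma$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $p=q^2$ and $\chi(v)=\min\{1,(1+v)^2\}$. The function $\chi$ is $2$-Lipschitz and satisfies $\chi(v)\ge1[v\ge0]$. By \eqref{eq:K} and \eqref{eq:alpha}, we have $K\ge n^6$, $\log K\le n$ and $n^4B^2/K=p^2$.

Let $\mathcal S$ consist of at least $K/16$ independent samples from any distribution $\D'$. The ratio $\log^3k/k$ decreases for $k\ge e^3$. So (R3) and Lemma~\ref{lem:rad} give, with probability at least $1-e^{-n}$,
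\begin{equation}\label{eq:fast}
\Loss(\D',\phi)\le C(\Loss(\mathcal S,\phi)+p^2)\quad\text{for all }\phi\in\Hc_B.
\end{equation}
Every admissible network belongs to $\Hc_B$. Indeed, $|\phi|\le2$ at some training point, so $|\phi(0)|\le2+\sqrt nB$.

\subsubsection{Proof of statement (i) of the theorem}

Part 1 defines $\D$ together with a reference distribution $\D^0$, in which $u$ carries no information about the label. Part 2 constructs an admissible network. Part 3 shows that all admissible networks also fit $\D^0$, and part 4 deduces their instability.

\smallskip
{\it Part 1: the distributions.}
Let $\eta=p\alpha/\sqrt n$. Let $s_0$ be uniform on $[-\eta,\eta]$ and independent of $\zeta$. The density of $\zeta_n$ is at most $\mathrm{vol}\,\mathbb B_{n-1}(1)/(\alpha\,\mathrm{vol}\,\mathbb B_n(1))\le\sqrt n/\alpha$. Hence
\begin{equation}\label{eq:slab}
\Pr(|s_0+\zeta_n|<3\eta)\le6p<1.
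\end{equation}
Let $s_*$ have the law of $s_0+\zeta_n$ conditioned on $|s_0+\zeta_n|\ge3\eta$. Draw $y$ uniformly from $\{-1,1\}$ and, using fresh copies of these variables, set
\begin{equation}\label{eq:t}
t=\begin{cases}2\alpha y+s_0&\text{with probability }1-p\quad\text{(a \emph{regular} point)},\\
-2\alpha y+s_*&\text{with probability }p\quad\text{(a \emph{guard} point)}.\end{cases}
\end{equation}
Thus $|t|\le4\alpha\le1$. The guard points of each class imitate perturbed regular points of the other class.

Let $\varepsilon_0=(1/2-\rho)/4$, so that $c=\varepsilon_0^2/8\le1/512$. Fix $\varepsilon\in[\varepsilon_0/2,\varepsilon_0]$. We define three laws $\mu_+,\mu_-,\mu$ of
\[
u=(1-\varepsilon)v+\omega,
\]
where $\omega$ is uniform on $[-\varepsilon,\varepsilon]^{n-1}$ and independent of $v\in\{-1,0,1\}^{n-1}$.

\emph{Case $L=2$.} Apply Lemma~\ref{lem:half} with $m=\lfloor n/4\rfloor$. For $\mu_\pm$, draw $z$ uniformly from $Z_\pm$. Let $v_j$ be an independent uniform sign if $j\le m$ and $z_j=1$, and let $v_j=0$ otherwise. Put $\mu=(\mu_++\mu_-)/2$.

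\emph{Case $L\ge3$.} Let $k=\lfloor A/2\rfloor$. We use \emph{centres} $z^{i,\pm}\in\{-1,1\}^{n-1}$, $1\le i\le k$, which will be chosen in part 3. For $\mu_\pm$, let $v=z^{i,\pm}$ with $i$ uniform. For $\mu$, let $v$ be uniform on $\{-1,1\}^{n-1}$.

Given $(t,y)$, draw $u$ from $\mu_y$, $\mu_{-y}$ or $\mu$. This defines $\D$, $\hat\D$ and $\D^0$, respectively. Different values of $\varepsilon$ give different supports, so the family is uncountable. Separation will follow from statement (ii).

\smallskip
{\it Part 2: an admissible network.}
Let $t_1<\dots<t_5$ be the numbers $0$ and $\pm2\alpha\pm2\eta$. Since $3\eta\le|s_*|\le\alpha+\eta$, on the support of $\D$ we have $|t-t_i|\ge\eta$ and
\[
y=1+2\sum_{i=1}^5(-1)^i\,1[t>t_i].
\]
Replace each indicator by $S(\kappa(t-t_i))$ with $\kappa=C/(p\eta)$. This uses at most ten neurons, and by \eqref{eq:step} the error is at most $p/4$. Add layers by \eqref{eq:pass} with $\theta=p/C$, at a further error of at most $p/4$.

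We obtain $\phi_0\in\NN$ with $\Lambda(\phi_0)\le C\kappa$ and $P(\phi_0)\le C\kappa^2$. Since $\kappa=C\sqrt n/(q^4\alpha)$, for $C_0$ large enough we have, almost surely,
\begin{equation}\label{eq:phi0}
\Loss(\T,\phi_0)\le q^4/4,\qquad\Lambda(\phi_0)\le B_0,\qquad P(\phi_0)\le B_0^2.
\end{equation}
So $\phi_0$ is admissible. For ReLU, $S(v)=(v+1)_+-v_+$ equals $1[v>0]$ when $|v|\ge1$. In that case the loss is zero, and by \eqref{eq:balanced} we may take $P(\phi_0)\le LB_0^{2/L}$.

\smallskip
{\it Part 3: transfer to $\D^0$.}
We establish three properties.
\begin{itemize}
\item[(a)] $|\E_{\mu_+}\psi^j-\E_{\mu_-}\psi^j|\le Cn^2/\sqrt A$ for all $\psi\in\Hc^0_1$ and $j=1,2$.
\item[(b)] $\E_{\mu_\pm}\chi(\psi)\le2\E_\mu\chi(\psi)+Cp$ for all $\psi\in\Hc^0_{2B}$.
\item[(c)] With probability at least $1-Ce^{-n}$ over $\T$, every admissible $\phi$ satisfies $\Loss(\D^0,\phi)\le Cp^2$.
\end{itemize}
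We will use the identity
\begin{equation}\label{eq:twin}
\Loss(\D,\phi)-\Loss(\hat\D,\phi)=\E_{t,y}\Big[y\,(\E_{\mu_+}-\E_{\mu_-})\big(\phi(u,t)^2-2y\phi(u,t)\big)\Big].
\end{equation}

\emph{Case $L=2$.} Conditionally on $z$, the characteristic function of $u$ at $\xi$ is $\E e^{i(\xi,\omega)}\prod_{j\le m}g_j(z_j)$, where $g_j(1)=\cos((1-\varepsilon)\xi_j)$ and $g_j(-1)=1$. Lemma~\ref{lem:half} gives
\begin{equation}\label{eq:char}
\sup_\xi\big|(\E_{\mu_+}-\E_{\mu_-})e^{i(\xi,u)}\big|\le\gamma\le18ne^{-n/256}\le18nA^{-2}.
\end{equation}

Let $h$ be $1$-Lipschitz on $[-\sqrt n,\sqrt n]$ with $h(0)=0$. Extend it by reflection to a $1$-Lipschitz function of period $4\sqrt n$, with Fourier coefficients $h_l$. Then $|h_0|\le\sqrt n$, and Parseval's identity for $h'$ gives $\sum_l(\pi l)^2|h_l|^2\le4n$. By Cauchy--Schwarz, $\sum_l|h_l|\le3\sqrt n$.

Any $\psi\in\Hc^0_1$ has $\psi-\psi(0)\in\mathcal G_1$, in the notation of Lemma~\ref{lem:rad}. So on the cube $\psi$ is a series of exponentials $e^{i(\xi,u)}$ whose coefficients have absolute sum at most $6\sqrt n$. The same holds for $\psi^2$ with the bound $36n$. By \eqref{eq:char}, property (a) holds with the stronger bound $Cn^2A^{-2}$.

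Property (b) follows from $\mu_\pm\le2\mu$. For (c), note that $\D^0=(\D+\hat\D)/2$. By \eqref{eq:shift}, \eqref{eq:twin} and scaling, every $\phi\in\Hc_B$ satisfies
\[
\Loss(\D^0,\phi)\le\Loss(\D,\phi)+Cn^2B^2A^{-2}\le\Loss(\D,\phi)+Cp^2.
\]
Now apply \eqref{eq:fast} to $\T$ and $\D$.

\emph{Case $L\ge3$.} Draw the $2k$ centres independently and uniformly. There are at most $2k^2\le e^{2cn}/2$ pairs of centres. By Hoeffding's inequality, a given pair violates
\begin{equation}\label{eq:orth}
(z,z')\le\varepsilon_0(n-1)
\end{equation}
with probability at most $e^{-\varepsilon_0^2(n-1)/2}\le e^{-2cn}$. So \eqref{eq:orth} holds for all pairs with probability at least $1/2$.

The measure $\mu_+$ is the conditional expectation, given the centres, of the empirical measure of $k$ independent samples from $\mu$. The same is true of $\mu_-$. Jensen's inequality, (R1), (R2) and Lemma~\ref{lem:rad} therefore give
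\begin{equation}\label{eq:centres}
\begin{split}
&\E\sup_{\psi\in\Hc^0_1}|(\E_{\mu_\pm}-\E_\mu)\psi^j|\le Cn/\sqrt A\qquad(j=1,2),\\
&\E\sup_{\psi\in\Hc^0_{2B}}|(\E_{\mu_\pm}-\E_\mu)\chi(\psi)|\le CB\sqrt{n/A}\le Cp.
\end{split}
\end{equation}
Here we used that squaring is $8\sqrt n$-Lipschitz on the range of $\Hc_1$.

Next, work on the joint probability space of the centres and $\T$. Form $\lfloor r/b\rfloor$ disjoint blocks of $b=\lfloor K\rfloor$ training points. Together they cover at least half of $\T$. Each point was generated from an index $i\le k$.

If a block has fewer than $b/8$ distinct indices, then at least $7b/8$ of its draws repeat an index while fewer than $b/8\le k/3$ indices have been seen. This has probability at most $2^b3^{-7b/8}\le e^{-n}$. Otherwise, keep the first point with each index. Conditionally on the indices, the points kept use independent centres, so they are independent samples from $\D^0$. There are at least $b/8\ge K/16$ of them, and their average loss is at most $8$ times that of the block.

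By \eqref{eq:fast}, each block $\mathcal S$ is therefore \emph{good} with probability at least $1-2e^{-n}$, in the sense that
\[
\Loss(\D^0,\phi)\le C(\Loss(\mathcal S,\phi)+p^2)\quad\text{for all }\phi\in\Hc_B.
\]
By Markov's inequality, at least half of the blocks are good, except with probability $4e^{-n}$. An admissible network has average loss at most $2p^2$ over the blocks. It then has loss at most $4p^2$ on some good block, which gives the conclusion of (c).

Finally, we fix the centres. Consider the six suprema in \eqref{eq:centres} and the conditional probability that fewer than half of the blocks are good. By Markov's inequality, with probability at least $2/3$ none of these seven quantities exceeds $21$ times the bound on its expectation. Hence some choice of centres satisfies \eqref{eq:orth}, (a), (b) and (c) simultaneously.

In both cases, property (a), together with \eqref{eq:orth} when $L\geq 3$, can be obtained without reference to $\alpha$, $q$, $r$ or the law of $t$, provided $A\ge8$.

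\smallskip
{\it Part 4: instability.}
Define
\[
F_\phi(x,y)=\chi(-y\phi(x))+\E_\zeta\,\chi(y\phi(x+\zeta))\in[0,2].
\]
This is an upper bound on the probability over $\zeta$ that \eqref{eq:flip} fails at $(x,y)$. Assume the event in (c), and let $\phi$ be admissible. We first estimate the mean of $F_\phi$ under $\D^0$. Its first term has mean at most $\Loss(\D^0,\phi)\le Cp^2$.

For the second term, condition on $y$ and on the point being regular. For any fixed $\zeta$, the total variation distance between the laws of $u+\zeta'$ and $u$ is at most
\[
\sum_{j<n}\frac{|\zeta_j|}{2\varepsilon}\le\frac{\sqrt n\,\alpha}{2\varepsilon}\le Cp.
\]
Together with \eqref{eq:slab}, this shows that the law of $x+\zeta$ is within total variation distance $Cp$ of the law of $(u,2\alpha y+s_*)$, where $u\sim\mu$ is independent of $s_*$. By \eqref{eq:t}, the latter is the law of a guard point of $\D^0$ with label $-y$.

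Guard points have total mass $p$, and $\chi(y\phi)\le(\phi+y)^2$ is bounded by the square loss for the label $-y$. Therefore
\[
\E_{\D^0}\E_\zeta\,\chi(y\phi(x+\zeta))\le p+Cp+\Loss(\D^0,\phi)/p\le Cp.
\]
Thus $\E_{\D^0}F_\phi\le Cp$. Now apply (b) and \eqref{eq:shift} for each fixed $(t,y,\zeta)$. This gives $\E_\D F_\phi\le Cp$, which is the claim for a new point.

By \eqref{eq:shift}, (R1), (R2) and Lemma~\ref{lem:rad}, with probability at least $1-e^{-n}$ all $\phi\in\Hc_B$ satisfy
\[
\frac1M\sum_{(x,y)\in\T\cup\V}F_\phi(x,y)\le\E_\D F_\phi+CB\sqrt{n/M}\le\E_\D F_\phi+Cp.
\]
So for every admissible $\phi$, \eqref{eq:flip} fails with probability at most $Cq^2$ over $\zeta$ and a uniform point of $\T\cup\V$. Markov's inequality over the points gives typicality. Markov's inequality over $\zeta$ gives universality.

\subsubsection{Proof of statement (ii) of the theorem}

Let $(x,y)$ lie in the support of $\D$ and let $\|\xi\|_\infty\le\rho$. Let $\bar u$ consist of the first $n-1$ coordinates of $x+\xi$. Then $\|\bar u-(1-\varepsilon)v\|_\infty\le\varepsilon+\rho$.

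If $L=2$ and $j\le m$, then $|\bar u_j|\ge1/2+2\varepsilon_0$ when $z_j=1$, and $|\bar u_j|\le1/2-2\varepsilon_0$ when $z_j=-1$. Since $y=(w,z)/2$,
\[
y=\sum_{j=1}^mw_j\Big(1[\bar u_j>1/2]+1[-\bar u_j>1/2]-\frac12\Big).
\]

If $L\ge3$, then $(z^{i,+},\bar u)/(n-1)$ is at least $1/2+2\varepsilon_0$ when $v=z^{i,+}$. By \eqref{eq:orth}, it is at most $1/2-2\varepsilon_0$ when $v$ is any other centre. Hence
\[
y=-1+2\sum_{i=1}^k1\Big[\frac{(z^{i,+},\bar u)}{n-1}>\frac12\Big].
\]

In both formulas, every argument stays at distance at least $2\varepsilon_0$ from its threshold. Replace $1[a>1/2]$ by $S(\kappa(a-1/2))$ with $\kappa$ large, and add layers by \eqref{eq:pass} with $\theta$ small. The error is then at most $\tau$, and it is zero for ReLU. The first layer uses at most $4m\le N_1$ or $2k\le N_1$ neurons, respectively.

\subsubsection{Proof of statement (iii) of the theorem}

The network $\tilde\phi$ depends only on $u$, and $\hat\D$ interchanges $\mu_+$ and $\mu_-$. So (ii) holds for $\hat\D$ and $-\tilde\phi$.

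Any $\phi$ lies in $\Hc_D$ with $D=1+|\phi(0)|+\Lambda(\phi)$. The bound on the risks follows from \eqref{eq:twin}, \eqref{eq:shift} and property (a) by scaling.

Under $(\D+\hat\D)/2$, the variables $u$ and $y$ are independent, and $|t|\le4\alpha$. If a classifier $f$ is correct and stable at radius $4\alpha$ at $x$, then $f(u,0)=y$. The latter event has probability $1/2$.\qed

\subsection{Proof of Corollary~\ref{cor:reg}}

In a) and b), the objective at $\phi_0$ is at most $3q^4/4$ by \eqref{eq:phi0}. Any network with objective at most $q^4$ has loss at most $q^4$ and penalty at most $q^4/\lambda$. This gives $\Lambda\le B$, directly in a) and through \eqref{eq:path} in b).

In c), $\phi_0$ has zero loss and $P(\phi_0)\le LB_0^{2/L}$. So a minimiser has loss at most $q^4$ and satisfies $P\le P(\phi_0)$. By \eqref{eq:path}, $\Lambda\le B_0$.\qed

\subsection{Proof of Theorem~\ref{thm:margin}}

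Take $\mu_\pm$ as above, satisfying property (a), and \eqref{eq:orth} if $L\ge3$. Let $y$ be uniform, $u\sim\mu_y$, $x=(u,\alpha y)$ and $x'=(u,-\alpha y)$. The proof of statement (ii) applies unchanged. Write $\hat\E$ for the average over $\T$.

The sum $\phi(x)+\phi(x')$ depends only on $u$. Hence (a), \eqref{eq:shift}, (R2) and Lemma~\ref{lem:rad} give, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:corr}
\Big|\hat\E\,\frac{y\phi(x)+y\phi(x')}2\Big|\le D\alpha\beta\quad\text{for all }D>0,\ \phi\in\Hc_D,
\qquad\beta=\frac{Cn^2}{\alpha\sqrt K}.
\end{equation}
(It suffices to treat $D=1$ and scale.) For $C_0$ large, $\beta\le q/10$. Taking $\phi\equiv1$ shows that each label has frequency at least $7/16$ in $\T$.

We use two further observations. A network that takes both signs on the cube vanishes somewhere on it, and so belongs to $\Hc_{\Lambda(\phi)}$. Also, by \eqref{eq:balanced}, for $\kappa>0$ the map $\phi_\kappa(x)=\kappa x_n/\alpha$ is realised on the cube by a network in $\NN$ with $P=L(\kappa/\alpha)^{2/L}$.

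For a minimiser $\phi$, put $a=y\phi(x)$ and $b=y\phi(x')$. We will find $\kappa>0$ such that $\phi/\kappa\in\Hc_{1/\alpha}$ and
\begin{equation}\label{eq:goodpoint}
a>\kappa/2\quad\text{and}\quad b<-\kappa/4
\end{equation}
hold on all but a fraction $8\beta$ of $\T$.

\emph{Maximum margin.} Take $\kappa=1$. Comparison with $\phi_1$ and \eqref{eq:path} give $\Lambda(\phi)\le1/\alpha$. So $a\ge1$ and $b\ge a-2\ge-1$. By \eqref{eq:corr}, $\hat\E(b+1)\le2\beta$. Markov's inequality proves the claim.

\emph{Logistic loss.} Let $\ell(v)=\log(1+e^{-v})$ and $\kappa=\alpha\Lambda(\phi)$. Comparison with $\phi_6$ gives $\hat\E\ell(a)\le\ell(6)+1/150<0.01$, so $\phi$ takes both signs. Thus
\[
b\ge a-2\kappa,\qquad\hat\E(a+b)/2\le\kappa\beta,\qquad\hat\E a\le\kappa(1+\beta).
\]
Since $\ell(4.5)>0.01$, Jensen's inequality yields $\kappa\ge4$. By \eqref{eq:path}, $P(\phi_\kappa)\le P(\phi)$, so minimality gives $\hat\E\ell(a)\le\ell(\kappa)$.

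Put $d=|\ell'(\kappa)|=1/(1+e^\kappa)$ and $G=\ell(a)-\ell(\kappa)+d(a+b)/2$. Then
\[
\hat\E G\le d\kappa\beta,\qquad G\ge\ell(a)-\ell(\kappa)+d(a-\kappa)\ge0.
\]
If \eqref{eq:goodpoint} fails, one of the following cases occurs.
\begin{itemize}
\item $a\le\kappa/2$. Since $|\ell'(v)|\ge2d$ for $v\le\kappa-1$, we get $G\ge\int_{\kappa/2}^{3\kappa/4}(|\ell'(v)|-d)\,dv\ge d\kappa/4$.
\item $a\le3\kappa/2$ and $b\ge-\kappa/4$. By convexity, $G\ge d(\kappa-a)+d(a+b)/2\ge d\kappa/8$.
\item $a>3\kappa/2$. Since $\ell(\kappa)\le e^{-\kappa}\le3d/2$, we get $G\ge d\kappa/2-3d/2\ge d\kappa/8$.
\end{itemize}
Markov's inequality again proves the claim.

To pass to new points, consider the function
\[
\min\{1,(1-2a/\kappa)_+\}+\min\{1,(1+4b/\kappa)_+\}.
\]
It is at least $1$ unless $a>0>b$. It vanishes where \eqref{eq:goodpoint} holds, so its average over $\T$ is at most $16\beta$. Since $\phi/\kappa\in\Hc_{1/\alpha}$, (R1), (R2) and Lemma~\ref{lem:rad} bound its expectation by $16\beta+C\sqrt{n/r}/\alpha$. This bound holds uniformly in $\phi$ with probability at least $1-e^{-n}$, and it is at most $q$ for $C_0$ large.\qed

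\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $\Omega_\pm$ be the union of the open cubes of side $\delta$ centred at the training inputs with label $\pm1$. These two sets are disjoint and lie in a cube of side $3$. So $g=1_{\Omega_+}-1_{\Omega_-}$ satisfies
\[
\|g\|_{L^2}\le\delta^{n/2}Y,\qquad Y=\min\{\sqrt r,(3/\delta)^{n/2}\}.
\]

Take a smooth even cutoff supported in $(-\delta/2,\delta/2)$ that equals $1$ on a central interval of length $\delta(1-1/n)$. Normalise it to a probability density $h$. We can arrange that $0\le h\le1/(\delta(1-1/n))$ and $|h''|\le Cn^2\delta^{-3}$. For $H(x)=\prod_jh(x_j)$, the inequality $\|h\|_{L^2}^2\le\sup h$ gives
\[
\|H\|_{L^2}+\|\Delta H\|_{L^2}\le Cn^3\delta^{-2-n/2}.
\]

The convolution $F=H*g$ equals $y$ at every training point $(x,y)$. Write $F(x)=\int\hat F(\xi)e^{i(\xi,x)}d\xi$. The Cauchy--Schwarz inequality and Plancherel's identity give
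\[
\int(1+\|\xi\|^2)|\hat F(\xi)|\,d\xi\le Cn^3\delta^{-2}Y.
\]

For smooth $\psi$ and $|v|\le\sqrt n$,
\[
\psi(v)=\psi(-\sqrt n)+\psi'(-\sqrt n)(v+\sqrt n)_++\int_{-\sqrt n}^{\sqrt n}\psi''(\tau)(v-\tau)_+\,d\tau.
\]
Apply this to $\psi(v)=\cos(\|\xi\|v+\arg\hat F(\xi))$ at $v=(\xi,x)/\|\xi\|$. The coefficients of the ReLU terms have total mass at most $\|\xi\|+2\sqrt n\|\xi\|^2$. Integrating against $|\hat F(\xi)|$ shows that, on the cube, $F$ is a constant plus a mixture of total mass at most $\Lambda_*$ of the functions
\[
\pm((w,x)-\tau)_+,\qquad\|w\|=1,\quad|\tau|\le\sqrt n.
\]

The value vectors of these functions on $\T$ form a compact symmetric subset of $\Real^r$. By Carath\'eodory's theorem, $r+1$ of them suffice to reproduce the mixture on $\T$ without exceeding mass $\Lambda_*$. By \eqref{eq:balanced}, some network in $\NN$ therefore interpolates $\T$ and has $P\le L\Lambda_*^{2/L}$. The minimisers in the theorem have no larger penalty, and \eqref{eq:path} completes the proof.\qed

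\subsection{Proof of Proposition~\ref{prop:any}}

We use Schwarz's classical argument on second differences. On some interval $[a,b]$, the function $\sigma$ differs from its chord. Choose a sign $\epsilon$ so that $\epsilon(\sigma-\text{chord})$ is positive somewhere on it. For small $\vartheta>0$, adding $\vartheta(v-a)(v-b)$ gives a function with an interior maximum point $v_0$. Hence, for all small $\tau$,
\[
\epsilon\big(\sigma(v_0+\tau)+\sigma(v_0-\tau)-2\sigma(v_0)\big)\le-2\vartheta\tau^2.
\]
Let $\psi(x)$ be the left-hand side at $\tau=\theta(x_1-1)$, with $\theta>0$ small. For $|x_1|\le2$, it vanishes when $x_1=1$ and is negative otherwise.

Let $v_1$ be interior to an interval on which $\sigma$ is strictly monotone. With the appropriate sign and a small enough $\theta'>0$, the map $v\mapsto\pm(\sigma(v_1+\theta'v)-\sigma(v_1))$ preserves strict signs and zero on any given bounded interval. Applied to $x_1\in[-2,2]$, it defines a function $\tilde\psi$ with the sign of $x_1$.

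Place all three neurons in a common first layer. Pass $\kappa\psi$ and $\kappa\tilde\psi$, for $\kappa\in(0,1]$, through the same $L-2$ sign-preserving maps. The resulting classifiers $f$ and $\tilde f$ have the stated properties. Their parameters differ only in the second layer, by amounts that tend to zero with $\kappa$.\qed

\end{document}
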